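# A CONSTANT-FACTOR ALGORITHM FOR MULTIDEPOT VEHICLE ROUTING WITH PRESCRIBED LOADS

Claude

*Autonomous unpublished manuscript*

A cyclic $k$-transfer changes which demands a vehicle serves, but never how many. Cyclic transfer search thus addresses a routing problem in which every vehicle has its own depot and a prescribed load, and its local optima for this problem can be arbitrarily bad. This paper shows that the problem nevertheless has a deterministic polynomial-time constant-factor approximation. The result holds for unit demands in any symmetric metric, with any number of vehicles and depots and with arbitrary unequal loads. It also covers fixed heterogeneous fleets with hard capacities, provided that total capacity exceeds total demand by at most a constant. The usual lower bounds fall short by a logarithmic factor in this setting. We therefore let vehicles pass work to one another in relays, select the relays by dynamic programming, and compare the outcome directly with the optimal routes. The constant is large, and we do not optimize it.

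Planning for a fleet requires two decisions: which demands each vehicle serves, and in what order. Constant-factor algorithms for the second are classical. The first is the main obstacle when vehicles start from different places and differ in size. Thompson and Psaraftis (1993), building on Thompson and Orlin (1989), approached it by passing demands around a cycle of routes. Their method worked well in experiments, but they proved that its worst-case ratio is unbounded with several depots. In their example, the bad local optimum and the true optimum have the same loads. This raises the question of whether any efficient method can come within a bounded factor of the best solution that transfers can reach.

Existing guarantees for several depots mostly concern identical vehicles. Li and Simchi-Levi (1990) extend the tour partitioning method of Haimovich and Rinnooy Kan (1985) to unlimited fleets at many depots. For limited fleets, Lai et al. (2023) obtain a constant ratio when the number of depots is fixed. Zhao, Su and Xiao (2026) obtain ratio 5 for any number of depots when spare capacity is constant, and Zhao and Xiao (2026) obtain a larger constant without that restriction. All of these results assume one common capacity. Guttmann-Beck and Hassin (1998) allow unequal sizes in the related problem of partitioning points into $m$ unrooted trees. Their basic algorithm has ratio $2m-1$, and for unequal sizes both it and its refinement take time exponential in $m$. We know of no earlier polynomial-time constant ratio for arbitrary depots and unequal prescribed loads.

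In this paper we establish such a ratio. We use the forest algorithm of Goemans and Williamson (1995) as a subroutine. Two ideas are adapted from geometric measure theory (Jones 1990, David and Semmes 1993): extracting nearly straight pieces from a curve, and charging the intervals at which a subdivision process stops. Our interval constraints resemble those used in scheduling by Bansal and Pruhs (2014). We prove the versions that we need.

Section 1 states the result and explains why the usual bounds fail. Section 2 reduces routing to the construction of a relay flow, and Section 3 builds an initial one. Section 4 gives the search that improves it. Section 5 proves the worst-case bound.

## 1. ROUTING WITH PRESCRIBED LOADS

There are $n$ unit demands and $m$ vehicles in a finite symmetric metric $d$. Locations may coincide. Vehicle $j$ has a depot $r_j$ and an integer *load* $Q_j\ge1$, with $\sum_jQ_j=n$. A solution assigns exactly $Q_j$ demands to vehicle $j$ and gives it one closed route through $r_j$ and these demands. Let OPT be the least total length.

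**Theorem 1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm that, for unit demands in a symmetric metric and any depots and prescribed loads, finds a solution of length at most $C\cdot\mathrm{OPT}$.*

**Corollary 1.** *The following hold for unit demands in a symmetric metric.*

1. *From any solution, one can find in polynomial time at most $n$ cyclic 1-transfers that lead to within a factor $C$ of every solution reachable by cyclic $k$-transfers without dummy demands. The individual transfers need not be improving.*
2. *If the $Q_j$ are upper bounds and $\sum_jQ_j-n$ is at most a fixed constant, then ratio $C$ is attainable in polynomial time.*
3. *If loads are prescribed and each vehicle must finish at its own specified point, then ratio $2C+1$ is attainable in polynomial time.*

**Proof.** For part 1, apply Theorem 1 to the current loads. Draw an arc from the old to the new vehicle of each demand that moves. This digraph is Eulerian, and its decomposition into simple cycles gives the transfers. For part 2, try all of the polynomially many load vectors. For part 3, closing the optimal paths at most doubles their length. Conversely, appending a direct trip from each depot to its finishing point adds at most the optimum. ∎

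Give vehicle $j$ a set of $Q_j$ *slots*. A *matching* is a bijection from slots to demands. For a slot $u$, write $j(u)$ for its vehicle, $a_u$ for that vehicle's depot, $b_u$ for its demand, and $\ell_u=d(a_u,b_u)$.

There are two natural lower bounds. First, let $W$ be the minimum of $\sum_u\ell_u/Q_{j(u)}$ over all matchings. Clearly $W\le\mathrm{OPT}$. Second, call a forest on the vehicles and demands *balanced* if each component has as many slots as demands. The optimal routes contain such a forest. The indicator of unbalanced sets is a proper function in the sense of Goemans and Williamson, so their algorithm finds a balanced forest of length $\Phi\le2\,\mathrm{OPT}$.

**Theorem 2.** *Even on a line, OPT can exceed the sum of $W$ and the length of a shortest balanced forest by a factor $\Omega(\log m)$.*

**Proof.** For $i=1,\dots,h$, let class $i$ consist of the odd multiples of $2^i$ in $[0,2^{h+2}]$, paired consecutively. Let $g_i$ exceed the number of demands in lower classes. At the first point of each pair, put a vehicle of load $hg_i$ and $(h-1)g_i$ demands. At the second, put $g_i$ demands. Then $m=2^h-1$, $W\le2^{h+1}$, and the whole line is a balanced tree of length at most $2^{h+2}$. Each of the $2^{h-i}$ vehicles of class $i$ must go a distance of at least $2^i$ from its depot. Hence $\mathrm{OPT}\ge h2^{h+1}$. ∎

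We now fix some conventions. If $\Phi=0$, the problem is trivial. Otherwise, scale distances so that $W+\Phi=m$, which gives $m\le3\,\mathrm{OPT}$. Regard each edge of the complete graph as a continuous interval of its length, and extend $d$ by shortest paths. Routes and doubled trees are then closed curves. All constants in $O(\cdot)$ are absolute. A *level* is a power of two.

Fix a matching that attains $W$, and let $w_j$ be the contribution of vehicle $j$ to $W$. A small constant $\varepsilon\le1/2$ will be chosen in Section 3. Put $\rho_j=1+w_j/\varepsilon$, and let $\beta_j$ be the least level that is at least $300\rho_j$. Then $\sum_j\beta_j=O(m)$.

A slot of vehicle $j$ is *long* if its length in this matching exceeds $\rho_j$, and *short* otherwise. At most $\varepsilon Q_j$ of its slots are long. These labels stay fixed when the matching changes. The *starting level* $\sigma_u$ is $\beta_{j(u)}$ for a short slot and $8\beta_{j(u)}$ for a long one.

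## 2. PIECES, RADII AND RELAYS

### 2.1. Nearly Straight Pieces

**Lemma 1.** *Given curves of total length $L$ and a level $\delta_0$, one can construct an ordered family of compact sets, called pieces. Each piece $P$ has a size $\delta(P)\ge\delta_0$ and a 1-Lipschitz real function $F_P$ on the whole space. The sizes are nonincreasing levels, and the following hold.*

- *(E1) $P$ has diameter at most $2\delta(P)$ and is within $2\delta(P)$ of the curves. Moreover, $d(v,v')\le4|F_P(v)-F_P(v')|$ for $v,v'\in P$.*
- *(E2) Distinct pieces satisfy $d(P,P')\ge\min\{\delta(P),\delta(P')\}$.*
- *(E3) For each level $s\ge\delta_0$, every point of a curve of diameter at least $4s$ is within $5s$ of a piece of size at least $s$.*
- *(E4) $\sum_P\delta(P)\le4L$.*

*The running time is polynomial in the input size and $L/\delta_0$.*

**Proof.** View each curve as a path, and take $s=\delta_0,2\delta_0,\dots$ in turn, up to $L$. Starting from its initial point, cut the current path each time it first reaches distance $s$ from the previous cut. Call the completed portions *$s$-arcs*. Replace every $s$-arc longer than $2s$ by a shortest path. A replacement inserts length $s$ and shortens the current path by more than $s$, so the inserted paths have total length at most $L$.

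By induction, after step $s$ the current path is within $2s$ of the original, and every original point is within $2s$ of a cut point. In particular, a curve of diameter at least $4s$ has an $s$-arc.

Parametrize an $s$-arc, after replacement, by arc length as $\gamma(t)$. Let $F=d(\gamma(0),\cdot)$ and $g(t)=F(\gamma(t))-t/4$. The function $g$ starts at zero, ends at $s/2$ or more, and has slope at most one. The times at which $g$ equals its running maximum therefore have measure at least $s/2$. Any two such times $t'<t$ satisfy $F(\gamma(t))-F(\gamma(t'))\ge(t-t')/4$. Their image under $\gamma$ is a candidate piece of size $s$, and it satisfies (E1).

Examine the candidates in order of decreasing size. Keep one of size $s$ if it is at distance at least $s$ from all those already kept. This gives (E2) and (E3). The kept pieces occupy disjoint portions of the original and inserted paths, whose total length is at most $2L$. This gives (E4). ∎

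### 2.2. From Radii to Routes

The next lemma shows that it suffices to control how far each vehicle goes from its depot.

**Lemma 2.** *Given a matching and numbers $R_j$ with $\ell_u\le R_{j(u)}$ for all $u$, one can find in polynomial time a solution of length $O(\Phi+\sum_jR_j)$.*

**Proof.** The slots define an Eulerian digraph on the components of the balanced forest. Add an in-arborescence of each connected part of this digraph to the forest, at cost at most $\sum_jR_j$. Each slot now lies in the same tree as its demand, and we treat the trees separately.

Double one tree to obtain a curve of length $L$ and diameter $\Delta>0$. Apply Lemma 1 with $\Delta/(8n)<\delta_0\le\Delta/(4n)$. We may assume that $\delta_0\le R_j\le\Delta$. Link each demand to a piece within $5\delta_0$. By (E1) and (E3), each piece $P$ of size at most $\Delta/8$ can be linked at cost $O(\delta(P))$ to a parent of at least twice its size. Every demand then has a chain of ancestors. The set $D(P)$ of demands with ancestor $P$ lies within $O(\delta(P))$ of $P$.

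Fix a large constant $M$, and process the sizes $\delta$ in decreasing order. Form a bipartite graph between vehicles with $MR_j\ge\delta$ and pieces of size $\delta$, joining $j$ to $P$ if $j$ serves a demand in $D(P)$. While this graph has a cycle, transfer demands around it until an edge disappears. Loads are preserved, and no edge is created at this or any larger size. Each graph ends as a forest, so

$$\sum_{\text{edges }(j,P)}\delta(P)=O\Big(L+\sum_jR_j\Big).$$

All demands of $j$ remain within $O(MR_j)$ of $r_j$.

We build a connected network for each vehicle $j$. It takes the links of its own demands, which cost $O(L)$ over all vehicles. For each edge $(j,P)$, it takes the parent link of $P$, if any, and a path through the link endpoints on $P$ in order of $F_P$. If $\delta(P)\ge R_j/8$, it also joins this path to $r_j$. Each edge costs $O(\delta(P))$. This connects every demand of $j$ having an ancestor of size in $[R_j/8,MR_j]$.

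Let $b$ be any other demand of $j$. If $j$ received $b$ during stage $\delta$, then $\delta<R_j/8$. At the start of that stage, $j$ already served a demand in the same set $D(P)$, and that demand also has no ancestor in the stated range. Tracing back through the stages shows that $d(b,r_j)=O(R_j)$, with a constant independent of $M$.

The chain of links from $b$ therefore first enters a piece of size greater than $MR_j$ at a point within $O(R_j)$ of $r_j$. For large $M$, (E2) forces this piece to be the same for all such $b$. By (E1), these entry points and $r_j$ can be connected at cost $O(R_j)$. Double and shortcut each network. ∎

### 2.3. From Relays to Radii

A vehicle need not travel to a distant demand itself. It can take over a nearby demand from another vehicle, which travels in its place. The following definition describes chains of such exchanges.

A *node* is a pair $(j,s)$ of a vehicle and a level, located at $r_j$. A *relay flow* gives each slot $u$ a walk that starts at $(j(u),\sigma_u)$, passes through zero or more *relay nodes*, and ends at a demand. Different walks end at different demands. For an absolute constant $\kappa$, we require the following.

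- (R1) A step from a node of level $s$ has length at most $\kappa s$. If it enters a node, that node has level at most $8s$.
- (R2) Each relay node $(h,s)$ has $s\ge16\beta_h$ and is used by at most $Q_h/8$ walks.

Let $R_j$ be the maximum of $8\beta_j$ and the levels of the used relay nodes of $j$. The *cost* of the flow is $\sum_jR_j$.

**Lemma 3.** *For every relay flow, there is a matching with $\ell_u\le2\kappa R_{j(u)}$ for all $u$.*

**Proof.** We verify Hall's condition. Let $U$ be a set of vehicles, and let $N$ be the set of demands within $2\kappa R_j$ of $r_j$ for some $j\in U$. Let $\varphi_j$ be the distance from $r_j$ to the nearest demand outside $N$. Call $(j,s)$ *deep* if $\varphi_j>2\kappa s$. All used nodes of vehicles in $U$ are deep, and a walk whose nodes are all deep ends in $N$.

Suppose that a walk starts at a deep node and has a first nondeep node $(h,s')$, entered from level $s$. Then $h\notin U$, and

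$$\kappa s'/8\le\kappa s<\varphi_h\le2\kappa s'.$$

For a given $h$, only four levels $s'$ qualify, so at most $Q_h/2$ walks are lost at $h$ in this way. Also $s'\ge16\beta_h$, which shows that $(h,\beta_h)$ is deep. Thus the short slots of $h$ supply at least $Q_h/2$ walks that start deep. These additions cover the losses, and hence $|N|\ge\sum_{j\in U}Q_j$. ∎

## 3. AN INITIAL RELAY FLOW

For a given matching, let the *top level* $T_u$ be the least level that is at least $\sigma_u$ and exceeds $24\ell_u$. If $T_u>\sigma_u$, then $T_u\le48\ell_u$.

**Lemma 4.** *One can find in polynomial time a matching and a family $\Gamma$ of at most $m$ curves, of total length $O(m)$, such that $a_u$ and $b_u$ lie on a common curve for every $u$. One can also find a vehicle $h_u(s)$, the holder of $u$, for each level $\sigma_u<s\le T_u$, such that the following hold.*

- *(P1) If $h=h_u(s)$, then $d(a_u,r_h)\le s/96$ and $16\beta_h\le s$.*
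- *(P2) At each level, vehicle $h$ holds at most $Q_h/32$ slots.*
- *(P3) $\sum_u\sum_s s/Q_{h_u(s)}=O(m)$.*

**Proof.** Start with the matching that attains $W$. A slot whose demand lies in its own forest component keeps that demand. If it is short, it needs no holder. If it is long, its own vehicle holds it at every level. These slots contribute $O(W)$ to (P3).

The remaining slots decompose into cycles through distinct components. Give a component $K$ the weight $\omega(K)=\text{length}(K)+\sum_{j\in K}\beta_j$. Draw each cycle as a directed circle, with a *black* arc of length $\omega(K)$ for each component and a *white* arc of length $\ell_u$ for each slot. A slot sits at the beginning of its white arc, and its original demand sits at the end. Distances along the circle dominate true distances.

*Groups.* Begin a group $G$ with any ungrouped component. Look for an arc of a circle that leaves a black arc of $G$ in either direction, passes only through ungrouped components, and ends just after one of them. If its white length is at most 20 times its black length, add its components to $G$ and connect them by the edges of its slots. When no such arc remains, close $G$ and begin the next group.

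The added edges cost at most $20\sum_K\omega(K)=O(m)$. Doubling the network of each group gives $\Gamma$. The stopping rule has the following consequence.

(∗) An arc that leaves a black arc of $G$, in either direction, and passes only through later groups is at least $20/21$ white.

*Rematching.* On each circle, take the earliest group present. Call the arcs between its consecutive black arcs *excursions*. In an excursion, match the first slot to the last demand, and treat the interior as follows.

Let $x$ be the beginning of the first untreated black arc. Let $y$ be the first later point with $\text{white}[x,y]=4\,\text{black}[x,y]$. By (∗), applied backward from the end of the excursion, $y$ lies in the excursion. Choose $z\in[x,y]$, at the end of a black arc, to maximize

$$2\,\text{black}[x,z]-\text{white}[x,z].$$

Call $[x,z]$ a *block*. Every initial part of the block is at most $4/5$ white, and every final part is at most $2/3$ white. By (∗), its first and last black arcs both belong to the earliest group present in the block.

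Match the slot at $z$ to the demand at $x$. Inside the block, the arcs between consecutive black arcs of that earliest group are new excursions. Treat them recursively, and then continue after $z$.

The result is a matching within groups. Each rematched slot $u$ either begins an excursion or ends a block. Call this arc $A_u$. Its new length satisfies $\ell_u\le|A_u|$.

*Two properties.* We claim the following.

(a) Every forward arc from $u$ of length at most $|A_u|/2$ is at least $2/3$ white.

(b) For every arc $Z$, $\ \sum_{u\in Z}\min\{|A_u|,|Z|\}=O(|Z|)$, with a constant independent of $\varepsilon$.

For an excursion, (a) follows from (∗). For a block, the choice of $z$ makes every initial part of $[z,y]$ at least $2/3$ white. If the block has black length $B$, then its length is at most $3B$, whereas $\text{white}[z,y]\ge4B-2B$. This proves (a).

For (b), note that any two arcs $A_u$ are nested or nonoverlapping. The blocks directly inside an excursion occupy at most $3/21$ of its length. A geometric sum therefore bounds the terms with $|A_u|\le10|Z|$.

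Next, consider an excursion $A$ directly inside a block. It is at least $20/21$ white, while initial and final parts of the block are at most $4/5$ white. Hence $A$ is at distance at least $|A|/6$ from both ends of the block. Two excursions longer than $10|Z|$ that begin in $Z$ would be nested, and this bound would separate their beginnings by more than $|Z|$. The same applies to two blocks longer than $10|Z|$ that end in $Z$. Thus at most two terms remain, which proves (b).

*Holders.* For a rematched slot $u$ and a level $\sigma_u<s\le T_u$, let the *window* $Y$ be the forward arc from $u$ of length $s/96\le|A_u|/2$. Each other slot in $Y$ has the whole black arc of its component in $Y$. By (a), the short slots among these account for white length at most $|Y|/3$. If $u$ itself is short, its white arc has length at most $s/600<|Y|/6$. So at least one sixth of $Y$ consists of white arcs of long slots in $Y$.

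Let $h_u(s)$ be a vehicle of largest load among the owners of the long slots in $Y$. Its depot is within $s/96$ of $a_u$. If the chosen slot is $u$, then $s\ge2\sigma_u=16\beta_{j(u)}$. Otherwise the holder's black arc lies in $Y$, so its $\beta$ is at most $s/96$. This proves (P1).

By (b), each long slot is chosen $O(1)$ times at each level. Vehicle $h$ therefore holds $O(\varepsilon Q_h)$ slots per level. We fix $\varepsilon$ small enough to obtain (P2).

For $\theta>0$, let $Y_u(\theta)$ be the largest window of $u$ whose holder has load less than $1/\theta$, or the empty set if there is none. Then

$$\sum_s s/Q_{h_u(s)}\le192\int_0^\infty|Y_u(\theta)|\,d\theta .$$

Applying (b) to the components of $\bigcup_uY_u(\theta)$ bounds $\sum_u|Y_u(\theta)|$ by a constant times the length of this union. Some subfamily has the same union and covers each point at most twice. The union is thus at most 12 times as long as the white arcs whose owners have load less than $1/\theta$. Integrating over $\theta$ and summing over the circles gives $O(W)$, which proves (P3). ∎

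From now on, $b_u$, $\ell_u$ and $T_u$ refer to this matching. The *initial walk* of $u$ goes from its starting node through the nodes $(h_u(s),s)$, in increasing order of $s$, to $b_u$. These walks form a relay flow. Its cost may be too high, because (P3) pays for only a fraction of a lightly used node.

## 4. SEARCHING FOR RELAYS

We remove nodes by replacing several consecutive levels with a single chain of relays along a piece.

### 4.1. Cells and Splits

Apply Lemma 1 to $\Gamma$ with $\delta_0=1/256$, and put $\lambda=2^{11}$. When a piece $P$ is understood, call $F(v)=F_P(v)$ the *position* of $v$ and $e(v)=d(v,P)$ its *offset*. By (E1),

$$d(v,v')\le4|F(v)-F(v')|+5e(v)+5e(v').\tag{1}$$

By (E2), we also have the following uniqueness property.

(U) At most one piece of size at least $\lambda s/2$ comes within $100s$ of any given point.

For a piece with $\delta(P)\ge\lambda$, the *root cells* are the half-open dyadic intervals of length $\delta(P)/\lambda$ that come within $\delta(P)$ of $F(P)$. Its *cells* are their dyadic subintervals of length at least one. The root cells of all pieces have total length $O(m)$.

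Write $2J$ and $3J$ for the closed concentric enlargements of a cell $J$. Its *box* is

$$B(J)=\{v:F(v)\in3J,\ e(v)\le4|J|\}.$$

By (1), the box has diameter at most $52|J|$. Let $c(J)$ be the largest load of a vehicle with depot in $B(J)$, or zero if there is none.

A slot $u$ is *close* to $P$ if $\min\{e(a_u),e(b_u)\}\le\ell_u$. An endpoint $a_u$ or $b_u$ of a close slot is a *terminal* of a cell $I$ if its position is in $I$ and its offset is at most $2|I|$. We call these source and demand terminals, respectively, and count them once per slot.

A *plain split* divides $I$ into its two halves. A *relay split* divides $I$ into consecutive cells $J_1,\dots,J_q$ of length at most $|I|/8$. The two outer cells have length exactly $|I|/8$, and neighboring lengths differ by a factor of at most two. The split also specifies a *cut* $t_i$ in the middle third of each $J_i$, distinct from the positions of all depots and demands.

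For a terminal $v$, let $J(v)$ be the cell of the split containing its position. A slot is *minor* if $a_u$ is a terminal and $T_u<|J(a_u)|$. Define $\nu_i$ as the number of source terminals left of $t_i$, minus the number of demand terminals left of $t_i$, minus the net number of minor slots from $J_i$ that cross $t_i$ rightward. A relay split must satisfy three conditions.

- (S1) Every vehicle $j$ with depot in $B(J_i)$ has $16\beta_j\le|J_i|$.
- (S2) Every terminal $v$ of $I$ has $e(v)\le|J(v)|$.
- (S3) For all $i<l$, $\ \nu_l-\nu_i\le\big(c(J_i)+c(J_l)\big)/128$.

A minor slot has length less than $|J(a_u)|/48$, so it can cross only the cut in its own cell. Its demand is a terminal whenever its position is in $I$. Consequently, $\nu_l-\nu_i$ is the number of source terminals minus the number of demand terminals of nonminor slots between $t_i$ and $t_l$.

A *splitting* starts with the root cells and splits recursively until all cells have length one. Every cell that appears is *chosen*. The *cost* of the splitting is the total length of the chosen cells.

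**Lemma 5.** *A splitting of minimum cost can be found in polynomial time.*

**Proof.** There are $O(m)$ cells. Process them in increasing order of length, so that the best cost below each proper subcell of $I$ is known. Conditions (S1) and (S2) can be checked for each $J_i$ separately. The integer $\nu_i$ depends only on $I$, $J_i$ and $t_i$, and there are $O(n)$ essentially different cuts in each cell. Build a relay split from left to right, retaining its last cell and the minimum of $\nu_i+c(J_i)/128$ so far. This is enough to enforce (S3), and there are polynomially many states. ∎

### 4.2. From Splittings to Relay Flows

**Lemma 6.** *A splitting of cost $\Lambda$ yields, in polynomial time, a relay flow of cost $O(\Lambda+m)$.*

**Proof.** For each relay split of a cell $I$, introduce auxiliary *junctions*. For $1\le i<q$, junction $Z_i$ represents the positions between $t_i$ and $t_{i+1}$, and has size $\max\{|J_i|,|J_{i+1}|\}$. Junction $Z_0=Z_q$ represents all other positions and has size $|I|$. Interrupt the initial walks by two rules.

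1. Suppose that $u$ is nonminor and $a_u$ is a terminal. By (S1) and (S2), $\sigma_u<|J(a_u)|\le T_u$. Send the walk from its node of level $|J(a_u)|$ into the junction of $a_u$. Delete its visits at levels strictly between $|J(a_u)|$ and $|I|$. If $T_u\ge|I|$, restart it from $Z_0$ to its node of level $|I|$. Otherwise, restart it from the junction of $b_u$ toward $b_u$.
2. Suppose that $b_u$ is a terminal and $T_u\ge|I|$. Divert the final step of the walk into $Z_0$, and restart it from the junction of $b_u$ toward $b_u$.

Apply rule 1 for all splits, and then rule 2 in decreasing order of $|I|$.

These changes are compatible. At a terminal $v$, a split involves the range of levels $[\,|J(v)|,|I|)$, and different splits have disjoint ranges at $v$. On one piece this follows from nesting. For different pieces it follows from (S2) and (U). In particular, suppose that a walk restarts toward $b_u$ in the split of $I$ and is next diverted in the split of $I'$. Then $|I'|<|I|$, and $|I'|\le|J(b_u)|$ if $b_u$ is a terminal of $I$.

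*Balancing the junctions.* Consider a demand terminal between $t_1$ and $t_q$ with $T_u<|I|$. Since $\ell_u<|I|/48$, its source is also a terminal. The two rules therefore account for every terminal of a nonminor slot between these cuts. Thus $Z_i$ has surplus $\nu_{i+1}-\nu_i$ for $1\le i<q$, and the surpluses of all junctions sum to zero.

Allow unlimited flow from $Z_0$ to every other junction. Between $Z_{i-1}$ and $Z_i$, allow $\lfloor c(J_i)/64\rfloor$ units in either direction. These pass through a node of level $|J_i|$ belonging to a vehicle that attains $c(J_i)$.

A proper set of junctions containing $Z_0$ has unlimited outgoing capacity. Any set avoiding $Z_0$ is a union of maximal runs with distinct bounding cuts. By (S3), the integer surplus of a run between $t_i$ and $t_l$ is at most $\lfloor\max\{c(J_i),c(J_l)\}/64\rfloor$. Hence an integral flow balances all junctions. Decompose the combined flow into walks from the starting nodes to the demands, discard cycles, and suppress the junctions.

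*Condition (R1).* A node of level $s$ feeds only junctions of size at most $8s$. A junction feeds only nodes whose level is at most its size. Along consecutive junctions, sizes never increase, and they at least halve every two steps. Locate $Z_0$ in $B(I)$, and each other junction that carries flow in $B(J_i)\cup B(J_{i+1})$. By (1), (P1) and (S2), each step has length at most a constant times the level or size of its tail. A geometric sum now gives (R1).

*Locating the surviving visits.* Consider an initial visit of $u$ at a level $s>\sigma_u$. Its curve has diameter at least $\ell_u\ge s/48$. By (E3), there is a piece $P$ of size at least $s/256$ with $e(a_u)\le5s/256\le\ell_u$. In particular, $u$ is close to $P$.

If $\delta(P)<\lambda s$, call the pair $(P,s)$ the *site* of the visit. Otherwise, consider the cell of length $s$ containing $F(a_u)$. If it is chosen, call it the site. If not, it lies strictly between a cell and one of its parts in a relay split, and rule 1 has deleted the visit. So every surviving visit has a site. Holders with a common site are within $O(s)$ of each other, and the levels of all sites sum to $O(\Lambda+m)$.

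*Consolidating them.* At level $s$, let $x_h\le\lfloor Q_h/32\rfloor$ count the surviving initial visits to $(h,s)$. Assign each vehicle with $x_h>0$ to the site of one of those visits. At each site, pool the visits of its assigned vehicles. Redistribute them among these vehicles in decreasing order of load, giving $\lfloor Q_h/32\rfloor$ to each until none remain.

Visits move by $O(s)$, so (R1) persists with a larger constant. The sum of $x_h/Q_h$ does not increase, and every used vehicle but the last has $x_h/Q_h\ge1/64$. A site therefore uses at most $1+64\sum_hx_h/Q_h$ nodes. By (P3), the levels of all these nodes sum to $O(\Lambda+m)$. The nodes at the cuts add at most $\Lambda$.

Finally, by (U), a depot lies in the boxes of at most three cells of a given length. Each relay node $(h,s)$ thus carries at most $Q_h/32+3Q_h/64\le Q_h/8$ walks. It has $s\ge16\beta_h$ by (P1) or (S1). This proves (R2). ∎

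The complete algorithm is as follows.

STEP 1. Compute the balanced forest and a matching that attains $W$.

STEP 2. Construct $\Gamma$ and the initial walks (Lemma 4).

STEP 3. Construct the pieces and a splitting of minimum cost (Lemmas 1 and 5).

STEP 4. Convert the splitting into a relay flow (Lemma 6).

STEP 5. Find a matching within the resulting radii, and convert it into routes (Lemmas 3 and 2).

## 5. WORST-CASE ANALYSIS

It remains to exhibit a splitting of cost $O(\mathrm{OPT})$. Fix optimal routes $\tau_j$, of lengths $L_j$. Let $\Gamma^*$ consist of these routes and the curves of $\Gamma$. It has at most $2m$ curves and total length $O(\mathrm{OPT})$.

### 5.1. Obstacles to a Cut

For a piece $P$ that has cells, we consider the levels $1/4\le s\le2\delta(P)/\lambda$. The first lemma bounds the parts of $\Gamma^*$ that run alongside the pieces.

**Lemma 7.** *There are finite families $\mathcal O(P,s)$ of sets, whose diameters sum to $O(\mathrm{OPT})$ over all $P$ and $s$, with the following property. Every point $v$ of a curve $\tau\in\Gamma^*$ with $s\le d(v,P)<2s$ lies in a set of $\mathcal O(P,s)$ of diameter at least $\min\{\operatorname{diam}\tau,s\}/2$.*

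**Proof.** Cut $\Gamma^*$ into $O(\mathrm{OPT})$ closed fragments of length at most one. The *host* of a fragment is the latest piece $P$ of size at least 100 that is within $\delta(P)/100$ of it. The host of a piece $P'$ is the latest earlier piece $P$ within $\delta(P)/100$ of it. In that case, $\delta(P')\le\delta(P)/100$ by (E2). Hosts need not exist.

Let $v$ lie in a fragment, and follow the chain of hosts $P_1,P_2,\dots$ from that fragment. Induction gives $d(v,P_i)\le\delta(P_i)/20$. Suppose that $P$ has cells and $d(v,P)\le\delta(P)/200$. Then $P_1$ exists and is not earlier than $P$. If $P_i$ is later than $P$, then

$$\delta(P_i)\le d(P_i,P)\le d(v,P)+\delta(P_i)/20.$$

This gives $d(P_i,P)\le\delta(P)/100$, so $P_{i+1}$ exists and is not earlier than $P$. The chain must therefore reach $P$.

It follows that $v$ is covered by a fragment hosted by $P$, or by the closed $\delta(P')/20$-neighborhood of a piece $P'$ hosted by $P$. Hosts are unique, so these covering sets have total diameter $O(\mathrm{OPT})$ over all $P$.

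For each $s$, take the covering sets for $P$ that contain a point of offset in $[s/2,4s)$. Each set is taken for $O(1)$ levels. This is immediate for fragments, and it follows from (E2) for neighborhoods. Merge intersecting sets repeatedly to obtain $\mathcal O(P,s)$. Merging does not increase total diameter.

Now let $v\in\tau$ have offset in $[s,2s)$. Within distance $s/2$ of $v$, the curve has a connected portion through $v$ of diameter at least $\min\{\operatorname{diam}\tau,s/2\}$. This portion lies in a single merged set. ∎

For each piece and level $s$, define a function $f_s$ of position as the sum of the following terms.

- (H1) For each $O\in\mathcal O(P,s)$, the indicator of the positions within $4\operatorname{diam}O$ of $F(O)$.
- (H2) For each vehicle $j$ with $s\le L_j+16\beta_j$ and $e(r_j)\le100s$, the indicator of the positions within $100s$ of $F(r_j)$.
- (H3) For each slot $u$ that has a holder at level $s$ and has $e(a_u)\le s$, the indicator of the positions within $s$ of $F(a_u)$, divided by $Q_{h_u(s)}$.

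By (U), each vehicle or slot contributes to at most one piece per level. Lemma 7 and (P3) therefore give

$$\sum_P\sum_s\int f_s(t)\,dt=O(\mathrm{OPT}).\tag{2}$$

We also measure the traffic across a position $t$. Let $x_j(t)$ be the number of slots whose last initial node belongs to $j$ and for which $t$ lies between $F(a_u)$ and $F(b_u)$. Add $Q_j$ to this number if $t\in F(\tau_j)$. For every piece, $\int x_j\le V_j$, where $V_j$ is $Q_jL_j$ plus the total length of the slots whose last initial node belongs to $j$. Property (P3) accounts for the slots with holders, and every other slot has $\ell_u\le8\beta_{j(u)}$. Hence

$$\sum_jV_j/Q_j=O(\mathrm{OPT}).\tag{3}$$

The *inner box* of a cell is $B^\circ(J)=\{v:F(v)\in2J,\ e(v)\le3|J|\}$. Put $x_J=\sum_{j:\,r_j\in B^\circ(J)}x_j$.

### 5.2. Good Cells

Set $\eta=1/512$. A subcell $J$ of $I$ is *good for $I$* if its middle third contains a cut $t$ satisfying both of the following conditions.

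- (G1) $\sum_{|J|/4\le s\le2|I|}f_s(t)<\eta$.
- (G2) Either $c(J)>c(I)/2$ or $x_J(t)\le\eta\,c(J)$.

Otherwise it is *bad for $I$*. Consider the sets $O$ in $\mathcal O(P,|I|/2)$ and $\mathcal O(P,|I|)$ for which $F(O)$ meets $I$. Call $I$ *blocked* if their total diameter is at least $|I|/10$.

**Lemma 8.** *Suppose that $I$ is not blocked, and that it is divided into good cells whose lengths obey the rules for a relay split. With the cuts that witness goodness, this division is a relay split.*

**Proof.** By (G1), no indicator of type (H1) or (H2), at a level in the stated range, covers a cut.

A vehicle violating (S1) in a cell $J$ would give such an indicator at level $|J|$. Next, suppose that a terminal $v$ of a slot $u$ violates (S2). Choose $s$ with $s\le e(v)<2s$, so that $|J(v)|\le s\le2|I|$. Since $u$ is close, $\ell_u\ge e(v)/2$. By Lemma 7, $v$ lies in a set of diameter at least $s/4$, whose indicator covers all of $J(v)$. Thus (S1) and (S2) hold. For (S3), fix $i<l$.

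*Case 1.* One of $c(J_i)$ and $c(J_l)$ exceeds $c(I)/2$.

The difference $\nu_l-\nu_i$ is at most the number of nonminor slots that have a source terminal, but no demand terminal, between the two cuts. For such a slot, put $s=\min\{T_u,|I|\}$. It has a holder at level $s$, whose depot is in $B(I)$, and it has $e(a_u)\le s$.

One of the two cuts is within $s$ of $F(a_u)$. This is trivial if $s=|I|$, and otherwise the slot crosses one of them. Let $J$ be the cell of that cut. We have $s\ge|J|/4$, since otherwise $F(a_u)\in J$ and $u$ would be minor. By (H3), the slot contributes at least $1/c(I)$ to the sum in (G1) at that cut. Hence

$$\nu_l-\nu_i\le2\eta\,c(I)\le4\eta\max\{c(J_i),c(J_l)\},$$

which gives (S3).

*Case 2.* Both cuts satisfy $x_J(t)\le\eta\,c(J)$.

Since $I$ is not blocked, some $r\in(|I|,2|I|)$ is farther than $4\operatorname{diam}O$ from $e(O)$ for every set $O$ in the definition of blocking. Put

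$$S=\{v:t_i<F(v)<t_l,\ e(v)<r\}.$$

By (S2), the endpoints of close slots in $S$ are exactly the terminals between the cuts. The excess of slots over demands in $S$ is at most the total load of the optimal routes that start in $S$ and leave it. Therefore $\nu_l-\nu_i$ is at most the sum of three quantities:

- the total load of those routes;
- the number of slots that are not close and have exactly one endpoint in $S$;
- the number of minor slots crossing one of the two cuts.

We show that all three are counted, by distinct terms, in $x_{J_i}(t_i)+x_{J_l}(t_l)$.

Suppose that $\tau_j$ starts in $S$ and leaves it. By Lemma 7 and the choice of $r$, it cannot do so at offset $r$. It therefore leaves at a point $v$ whose position is one of the cuts, say $t\in J$. By (H1), $e(v)<|J|/4$. Both $v$ and $r_j$ lie in $B(I)$. If $d(v,r_j)>|J|/4$, then some level $s\in[\,|J|/4,|I|\,]$ satisfies $s\le d(v,r_j)\le52s$. The indicator (H2) of $j$ would then cover $t$. So $r_j\in B^\circ(J)$, and $x_J(t)$ counts $Q_j$.

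Next, let $u$ be a slot that is not close and has exactly one endpoint $v$ in $S$. Then $\ell_u<e(v)$. Whenever $e(v)\ge1/4$, Lemma 7 places $v$ in a set of diameter at least $\ell_u/4$. If the other endpoint had offset at least $r$, we would have $e(v)>|I|/2$ and $r-e(v)\le\ell_u$, contrary to the choice of $r$. So $u$ crosses one of the cuts, say $t\in J$, and (H1) forces $\ell_u<e(v)<|J|/4$. The last initial node of $u$ is within $\ell_u/2$ of $a_u$, and hence lies in $B^\circ(J)$. Thus $x_J(t)$ counts $u$.

Finally, a minor slot crossing $t\in J$ has its last initial node in $B^\circ(J)$, by (S2) and (P1). We conclude that $\nu_l-\nu_i\le\eta\,(c(J_i)+c(J_l))$, which gives (S3). ∎

### 5.3. The Cost of a Splitting

**Lemma 9.** *Some splitting has cost $O(\mathrm{OPT})$.*

**Proof.** Consider a chosen cell $I$ of length greater than one. Use a plain split if $|I|<8$, if $I$ is blocked, or if one of its eighths is bad for $I$. In the last case, call one bad eighth a *witness* for $I$.

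Otherwise, start with the eight eighths. Repeatedly halve any nonouter cell that has length greater than one, has two good halves, and has no longer neighbor. By Lemma 8, the result is a relay split. The witnesses for $I$ are now the bad halves of its parts.

From any part, move to longer neighbors for as long as possible. Lengths double at every move, so the starting part lies in $3J'$, where $J'$ is the part at which we stop. This part is outer, has length one, or has a bad half. The triples of the outer parts cover only half of $I$. Parts of the other two kinds therefore have total length at least $|I|/6$.

All cells of length less than eight together have length $O(m)$. A blocked cell has $\int_I(f_{|I|/2}+f_{|I|})\ge|I|/10$, so blocked cells have total length $O(\mathrm{OPT})$ by (2). It remains to bound $\sum|J|$ over the pairs $(I,J)$ in which $J$ is a witness for $I$. We use one observation.

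(∗∗) If $J\subseteq H\subseteq I$ for such a pair and a cell $H$, then $I$ is among the four smallest chosen cells containing $H$.

In each witness $J$, either (G1) or (G2) fails on a set of measure at least $|J|/6$. In the first case,

$$\eta|J|/6\le\int_J\ \sum_{|J|/4\le s\le2|I|}f_s(t)\,dt.$$

The witnesses of one cell are disjoint. By (∗∗), each triple $(P,s,t)$ therefore occurs in $O(1)$ of these integrals. Their sum is $O(\mathrm{OPT})$ by (2).

In the second case, $0<c(J)\le c(I)/2$, and

$$\eta|J|/6\le\sum_{j:\,r_j\in B^\circ(J)}V_j/c(J).\tag{4}$$

Fix a vehicle $j$. Let $c_j(R)$ be the largest load of a vehicle with depot within distance $R$ of $r_j$. If $r_j\in B^\circ(J)$, then $c(J)\ge c_j(|J|/2)$ and $c(I)\le c_j(52|I|)$. Consequently,

$$\frac1{c(J)}\le2\Big(\frac1{c(J)}-\frac1{c(I)}\Big)\le2\Big(\frac1{c_j(|J|/2)}-\frac1{c_j(52|I|)}\Big).\tag{5}$$

For any level $s$, only $O(1)$ pairs have both $r_j\in B^\circ(J)$ and $|J|\le s\le|I|$. Indeed, (U) determines the piece. The ancestor $H$ of $J$ of length $s$ has $F(r_j)\in2H$, which leaves $O(1)$ choices for $H$, and hence for $I$ by (∗∗). For a given $I$, there are $O(1)$ witnesses with $F(r_j)\in2J$, because neighboring parts differ in length by a factor of at most two.

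The ranges $[\,|J|/2,\,52|I|\,]$ associated with $j$ thus have bounded overlap. The function $1/c_j$ is nonincreasing and at most $1/Q_j$, so the right-hand sides of (5) sum to $O(1/Q_j)$. Summing (4) now gives $O(\sum_jV_j/Q_j)$, which is $O(\mathrm{OPT})$ by (3). ∎

**Proof of Theorem 1.** By Lemmas 5 and 9, Step 3 finds a splitting of cost $O(\mathrm{OPT})$. Since $m\le3\,\mathrm{OPT}$, Lemma 6 gives a relay flow of cost $O(\mathrm{OPT})$. The matching promised by Lemma 3 is found by a bipartite matching algorithm. Lemma 2 converts it into routes of total length $O(\mathrm{OPT})$, in which vehicle $j$ serves exactly $Q_j$ demands. Every step is deterministic and takes polynomial time. ∎

## 6. CONCLUSION

For unit demands in a symmetric metric, the best solution reachable by load-preserving cyclic transfers can be approximated within a constant factor in polynomial time. The factor does not depend on the number of vehicles, the number of depots, or the differences among the loads. The unbounded ratio found by Thompson and Psaraftis is therefore a weakness of local optimality rather than of the problem being searched.

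Our constant is far too large to be of practical use, and we have not implemented the method. We also do not settle the case of a heterogeneous fleet with a large amount of spare capacity. Theorem 1 reduces that case, up to a constant factor, to the choice of the $m$ loads. Whether that choice can be made within a constant factor remains open.
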